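\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{On the recovery of ridge functions with a fixed step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many exact samples on the grid of step size $h$ in $[-1,1]^d$ are needed to recover the
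direction $a$ of a ridge function $f(x)=g(\ip ax)$. Here $a$ is a normalized Gaussian vector, the unknown
profile $g$ has integer smoothness $r\ge2$, and $g'(0)$ is bounded away from zero.
If $d$ is large, $h\le 1/(r-1)$ and $(h/2)^{d/(100r)}\le\eps\le h/d$, then the minimal number of samples
for the accuracy $\eps=(h/d)^\lambda$ differs from $d\log_r\lambda$ by at most $13d$.
The lower bound holds for all adaptive randomized algorithms. The upper bound is attained by a deterministic
algorithm, whose arithmetic cost is not counted.
\end{abstract}

\section{Introduction}

Smoothness alone does not make a function of many variables easy to approximate. In the uniform norm, the
number of samples grows exponentially with the dimension even if all derivatives are bounded \cite{NW}.
A standard remedy is to assume some inner structure, and one of the simplest models is that of
\emph{ridge functions} $f(x)=g(\ip ax)$, with an unknown vector $a\in\R^d$ and an unknown univariate
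profile $g$. Their recovery from freely chosen samples was studied by Cohen, Daubechies, DeVore,
Kerkyacharian and Picard \cite{CDDKP}, and afterwards in \cite{FSV,MUV,KV,DM,ZMR}.

The multivariate part of the task is to find $a$. If $g'(0)>0$, then $\nabla f(0)$ is a positive multiple
of $a$. Accordingly, Algorithm A of Kolleck and Vyb\'\i ral \cite{KV} computes
\begin{equation}\label{eq:A}
\tilde a_i=\frac{f(he_i)-f(0)}{h},\quad i=1,\dots,d,\qquad \hat a=\frac{\tilde a}{\|\tilde a\|_1}.
\end{equation}
If $\|a\|_1=1$ and $g'$ is Lipschitz, these $d+1$ samples give $\|a-\hat a\|_1=O(h\|a\|_2^2)$,
see \cite[Remark 3.4]{KV}. For the normalized Gaussian vectors used in the experiments of
\cite[Section 6.1]{KV}, this is $O(h/d)$. Thus, as its authors emphasize, the method becomes more accurate
when the step size is kept fixed and the dimension grows.

We ask how far this accuracy can be improved without decreasing the step size. We allow any adaptive choice
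of points from the grid $h\Z^d\cap[-1,1]^d$. Such a restriction arises when the inputs of $f$ can be set only
with a finite resolution. Without it the question is void, since one can let $h\to0$ in \eqref{eq:A}.

Our answer concerns exact samples, normalized Gaussian vectors $a$, and profiles of integer smoothness
$r\ge 2$ with $g'(0)\ge1/2$. The smoothness assumed in \cite{KV} is $r=2$. Let $n_r(\eps,d,h)$ be the least
number of samples which gives $\|a-\hat a\|_1\le\eps$ with probability at least $1/2$. We prove that
\begin{equation}\label{eq:main}
\left|\,n_r(\eps,d,h)-d\,\log_r\frac{\log(1/\eps)}{\log(d/h)}\,\right|\le 13\,d,
\end{equation}
provided that $d\ge d_0(r)$, $0<h\le1/(r-1)$ and $(h/2)^{d/(100r)}\le\eps\le h/d$.
This range begins at the accuracy of Algorithm A. Its other end is right up to the factor in the exponent,
because no number of samples suffices for $\eps\le(h/5)^{4rd}$.

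Within this range, the best error with $n$ samples is therefore $(h/d)^\lambda$, where $\lambda$ is of the
order $r^{n/d}$. With $O(d)$ samples, one can improve Algorithm A only by raising $h/d$ to a fixed power.
For $r=2$, each further block of $d$ samples essentially squares the error, and no method converges faster.
For example, if $r=2$ and $h\le1$ is fixed, the accuracy $2^{-d/200}$ costs
$d\log_2(d/\log d)+O(d)$ samples.

The algorithm repeats \eqref{eq:A}, with the points $he_i$ replaced by a basis of grid points which are almost
orthogonal to the current approximation of $a$. The lower bound is our main contribution. We construct a random
profile for which the accuracy $\eps$ requires $d-1$ linearly independent differences $x-x'$ of sampling
points with $|f(x)-f(x')|$ at most about $\eps^{1/r}$. An algorithm can produce a pair with
$|f(x)-f(x')|\ll\delta^r$ only if $x-x'$ is close to the span of earlier differences at the scale $\delta$.
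As the differences lie in a lattice, few of them can be close to that span and still enlarge it. Hence about $d$
new samples have to be spent at each of the scales $\delta,\delta^r,\delta^{r^2},\dots$

The lower bounds for ridge functions in \cite{MUV,DM} use profiles which are flat near the origin, and those in
\cite{RHJR} rely on noise. For exact samples and $g'(0)$ bounded away from zero, we know of no earlier lower
bound for the recovery of $a$ which is superlinear in $d$. It is known in econometrics that discrete covariates
need not determine the direction in a single index model \cite{BH,Ko}, and a similar obstruction appears in
one-bit compressed sensing \cite{ALPV}. These works do not consider adaptive sampling. The closest relatives of
\eqref{eq:main} seem to be the results on finding a zero of a univariate function, namely the optimal order
of iterations of Brent, Winograd and Wolfe \cite{BWW} and the average case complexity of order
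$\log\log(1/\eps)$ of Novak, Ritter and Wo\'zniakowski \cite{NRW}. In our problem each sample may involve all
$d$ unknowns, and the point is that this does not allow the iterations to be shared among them.

Section 2 fixes the setting and prepares two lemmas on random subset sums. The algorithm is described and
analyzed in Section 3. Section 4 contains the lower bound and completes the proof of \eqref{eq:main}.

\section{Preliminaries}

We first describe the model. Then we show that, for a random $a$, the grid contains points at which $\ip ax$
takes a prescribed small value with high precision.

\subsection{Notation}

We write $\|\cdot\|_p$ for the $\ell_p$-norm on $\R^d$, $\dist$ for the Euclidean distance, and $\log$ for the
natural logarithm. An integer $r\ge2$ is fixed throughout. Positive constants $c,C$ depend only on $r$ and
may change from line to line. We always assume that $d\ge d_0(r)$, where $d_0(r)$ is sufficiently large and
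does not depend on $h$ or $\eps$. For $0<h\le1$ and $0<\eps\le h/d$ we put
\[
\Gamma:=h\Z^d\cap[-1,1]^d,\qquad D:=d/h,\qquad \lambda:=\frac{\log(1/\eps)}{\log D}\ge1 .
\]
The class $\G_r$ consists of all $g\in C^{r-1}[-1,1]$ such that
\begin{equation}\label{eq:class}
g,g',\dots,g^{(r-1)}\ \text{are Lipschitz with constant }1\qquad\text{and}\qquad g'(0)\ge1/2.
\end{equation}
For $r=2$ these are the assumptions of \cite[Section 3]{KV}, with fixed values of the constants.
The ridge vector is
\begin{equation}\label{eq:a}
a=\gamma/\|\gamma\|_1,\qquad\text{where $\gamma$ is a standard Gaussian vector in }\R^d.
\end{equation}
Since $\E|\gamma_1|=\sqrt{2/\pi}$, we have $0.7d\le\|\gamma\|_1\le0.9d$ with probability at least $1-Ce^{-cd}$.

\begin{definition}
A \emph{deterministic algorithm} with $n$ samples chooses $x_1,\dots,x_n\in\Gamma$ one after another, observes
$y_j=f(x_j)$, and returns $\hat a\in\R^d$. Each point, as well as the output, is a Borel function of the values
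observed before. A \emph{randomized algorithm} may in addition use an independent random seed.

A \emph{Gaussian instance} is a random function $f(x)=g(\ip ax)$, where $a$ is given by \eqref{eq:a} and
$g\in\G_r$ is a random profile, which may depend on $\gamma$. We denote by $n_r(\eps,d,h)$ the least $n$ for
which some randomized algorithm with $n$ samples satisfies $\PP(\|a-\hat a\|_1\le\eps)\ge1/2$ for every
Gaussian instance.
\end{definition}

\subsection{Results on random subset sums}

Lueker \cite{Lu} proved that the subset sums of random numbers are exponentially dense in an interval.
We need a version with larger integer coefficients. We prove it by Fourier inversion, a method used for
such problems in \cite{BCP}.

\begin{lemma}\label{lem:dense}
Let $k$ be sufficiently large and let $\xi$ be a standard Gaussian vector in $\R^{2k}$. With probability at
least $1-Ce^{-ck}$ the following holds. For every integer $q\ge1$ and every $t\in[0,k/8]$ there is
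$z\in\{-q,\dots,q\}^{2k}$ with $|\ip\xi z-t|\le(q+1)^{-k/8}$.
\end{lemma}

\begin{proof}
We have $\PP(1/2\le|\xi_i|\le1)>0.29$. Hence, outside an event of probability $Ce^{-ck}$, at least $k/4$ of
the last $k$ coordinates have absolute value in $[1/2,1]$, and $\sum_{i\le k}\xi_i^2\le4k$. The partial
sums of those absolute values come within distance $1$ of every $t\in[0,k/8]$. It remains to approximate each
$t\in[-1,1]$ using the first $k$ coordinates.

Fix $q$ and put $\omega=(q+1)^{-k/8}$. Let $z_1,\dots,z_k$ be independent, each being the difference of two
independent uniform variables on $\{0,\dots,q\}$. For fixed $\xi$, the characteristic function $\Phi$ of
$\sum_{i\le k}\xi_iz_i$ is non-negative. Add to this sum an independent variable with the triangular density
on $[-\omega,\omega]$. Its characteristic function $\Lambda(s)=(\sin(\omega s/2)/(\omega s/2))^2$ has
integral $2\pi/\omega$. The result has the continuous density
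\[
p(t)=\frac1{2\pi}\int_\R\cos(st)\Phi(s)\Lambda(s)\,ds,
\]
and it suffices to show that $p>0$ on $[-1,1]$.

For $|t|\le1$, the integrand is non-negative on $|s|\le1$. As $\Phi(s)\ge1-2kq^2s^2$, each of its three factors
is at least $1/2$ on $|s|\le1/(2q\sqrt k)$. Therefore
\[
2\pi p(t)\ge\frac1{8q\sqrt k}-R_q,\qquad R_q:=\int_{|s|>1}\Phi(s)\Lambda(s)\,ds.
\]
For $|s|\ge1$, averaging over $\xi$ gives $\E\Phi(s)=(\E e^{-s^2z_1^2/2})^k\le m_q^k$, where
$m_q=\E e^{-z_1^2/2}$. Here $m_1<0.81$, $m_2<0.64$, and
$m_q\le(q+1)^{-1}\sum_{l\in\Z}e^{-l^2/2}<2.6/(q+1)$. Thus $m_q\le(q+1)^{-1/4}$ for all $q\ge 1$.
By Markov's inequality,
\[
\PP\bigl(R_q\ge1/(8q\sqrt k)\bigr)\le16\pi q\sqrt k\,(q+1)^{-k/8}.
\]
The sum of these bounds over $q\ge1$ is at most $Ce^{-ck}$.
\end{proof}

For an accuracy parameter $0<\eta<1$ we put
\[
N(\eta):=\min\{D,\eta^{-1/4}\}.
\]

\begin{lemma}\label{lem:ruler}
Let $h\le1/(r-1)$. With probability at least $1-2/d$, the vector \eqref{eq:a} has the following properties.
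\begin{enumerate}
\item[(i)] $\|a\|_\infty\le4\sqrt{\log d}/d$, and no coordinate of $a$ vanishes.
\item[(ii)] For every $\eta$ with $(h/2)^{d/(100r)}\le\eta\le D^{-1/2}$ there are disjoint sets
$B_1,B_2,B_3\subset\{1,\dots,d\}$ such that, for $l=1,2,3$ and all $t\in[0,h\|a\|_\infty]$, some
$w_l(t)\in\Gamma$ supported in $B_l$ satisfies
\[
(r-1)w_l(t)\in\Gamma,\qquad\|w_l(t)\|_1\le hN(\eta),\qquad|\ip a{w_l(t)}-t|\le h\eta/d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:dense} to three disjoint blocks of $2k$ coordinates of $\gamma$, for every $k$ with
$\log^2d\le k\le d/6$. With probability at least $1-2/d$, all these conclusions hold, no $\gamma_i$ vanishes,
$\|\gamma\|_1\ge d/2$ and $\|\gamma\|_\infty\le2\sqrt{\log d}$. This gives (i), and also
$\|\gamma\|_\infty\le k/8$ for all such $k$.

Let $q_*=\lfloor1/((r-1)h)\rfloor\ge1$. We take $w_l(t)=hz$, where $\ip\gamma z$ approximates
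$t\|\gamma\|_1/h\in[0,k/8]$. Since $2kq_*\le D$, it is enough to find $k$ as above and $1\le q\le q_*$ with
\[
(q+1)^{-k/8}\le\eta/2\qquad\text{and}\qquad2kq\le\eta^{-1/4}.
\]
If $\eta\ge2^{-d/100}$, take $q=1$ and $k=\lceil\max\{\log^2d,\,8\log_2(2/\eta)\}\rceil$. Then $k\le d/6$,
and the second inequality follows from $\eta\le d^{-1/2}$.

If $\eta<2^{-d/100}$, take $k=\lfloor d/6\rfloor$ and the least $q$ with $(q+1)^{-d/100}\le\eta$.
We have $2/h\le2(r-1)(q_*+1)\le(q_*+1)^r$, so the lower bound on $\eta$ implies $q\le q_*$.
The first inequality holds because $k/8\ge d/100+1$. The minimality of $q$ gives
$2kq\le d\eta^{-100/d}\le\eta^{-1/4}$.
\end{proof}

\section{Approximation of the ridge vector on a grid}

In this section $h\le1/(r-1)$, the profile $g\in\G_r$ is arbitrary, and $a$ has the properties listed in
Lemma \ref{lem:ruler}. We shall use a variant of \cite[Lemma 3.1]{KV} for the maximum norm. If
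$\tilde a=\alpha a+w$ with $\alpha\ge1/4$ and $d\|w\|_\infty\le1/8$, then
$|\|\tilde a\|_1-\alpha|\le\|w\|_1\le 1/8$, and hence
\begin{equation}\label{eq:normalize}
\left\|\frac{\tilde a}{\|\tilde a\|_1}-a\right\|_\infty
\le8\bigl(\|w\|_\infty+\|a\|_\infty\|w\|_1\bigr)\le40\sqrt{\log d}\,\|w\|_\infty.
\end{equation}

Suppose that we already know a vector $\hat a$ with
\begin{equation}\label{eq:inv}
\|\hat a-a\|_\infty\le\eta/d,
\end{equation}
where $(h/2)^{d/(100r)}\le\eta\le D^{-1/2}$. To improve it, we sample in a thin slab around the hyperplane
orthogonal to $\hat a$. We put
\begin{equation}\label{eq:S}
N:=N(\eta),\qquad\rho:=10hN\eta/d,\qquad
S:=\{x\in\Gamma:\|x\|_1\le3hN,\ |\ip{\hat a}x|\le2\rho\}.
\end{equation}
By \eqref{eq:inv},
\begin{equation}\label{eq:slab}
|\ip{\hat a-a}x|\le0.3\rho\qquad\text{whenever }\|x\|_1\le3hN.
\end{equation}
Note also that $h\eta/d\le0.1\rho$. Moreover, $N\eta\le\eta^{3/4}$ is small and $\|a\|_\infty\ge1/d$, so that
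$2\rho\le h\|a\|_\infty$.

The next lemma says that a linear functional which is small on $S$ is close to a multiple of $a$. Its proof
uses the classical stability argument for approximately additive functions, cf.\ \cite{Hy,Sk}.

\begin{lemma}\label{lem:stable}
Let $v\in\R^d$ and $\nu\ge0$ satisfy $|\ip vx|\le\nu$ for all $x\in S$. Then $v=\theta a+w$ with
$|\theta|\le10\nu/\rho$ and $\|w\|_\infty\le11\nu/h$. In particular, $S$ spans $\R^d$.
\end{lemma}

\begin{proof}
Put $L=h\|a\|_\infty$ and $F_l(t)=\ip v{w_l(t)}$ for $t\in[0,L]$. These functions take finitely many values.
By \eqref{eq:slab} and the disjointness of the blocks, $S$ contains the points
\[
w_l(t)-w_{l'}(t),\qquad w_1(s)+w_2(t)-w_3(s+t),\qquad w_1(\rho),\qquad h\sgn(a_i)e_i-w_l(h|a_i|),
\]
where $s,t,s+t\in[0,L]$ and $i\notin B_l$. The first two families give $|F_l-F_1|\le\nu$ and
\[
|F_1(s)+F_1(t)-F_1(s+t)|\le3\nu.
\]
Let $\theta=F_1(L)/L$, $H(t)=F_1(t)-\theta t$ and $M=\sup_{[0,L]}|H|$. For $t\le L/2$ we have
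$|2H(t)-H(2t)|\le3\nu$, so $|H(t)|\le(M+3\nu)/2$. For $t>L/2$ we use $H(L)=0$ to get
$|H(t)|\le|H(L-t)|+3\nu\le(M+9\nu)/2$. Hence $M\le9\nu$.

The point $w_1(\rho)$ now gives $|\theta|\rho\le\nu+M\le10\nu$, and the last family gives
$h|v_i-\theta a_i|\le2\nu+M\le11\nu$. The final claim is the case $\nu=0$.
\end{proof}

As in Auerbach's lemma, we select from $S$ a basis of maximal determinant. A few more samples along an
arithmetic progression allow us to invert $g$ locally, up to a scalar factor. This leads to the following
algorithm. Ties are broken by a fixed rule. If some operation is undefined, the algorithm stops and returns
its current $\hat a$ (or $0$, if there is none).

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\smallskip\centerline{\bf Algorithm G}
\centerline{\rule{10cm}{0.6pt}}
\begin{itemize}[leftmargin=*]
\item \emph{Input:} Ridge function $f(x)=g(\ip ax)$ with \eqref{eq:class}, step size $h$, accuracy $\eps$
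\item Compute $\hat a$ by \eqref{eq:A} and put $\eta:=D^{-1/2}$
\item While $\eta>\eps$, define $N,\rho,S$ by \eqref{eq:S} and do the following:
\begin{enumerate}
\item Choose $z\in S$ with $(r-1)z\in\Gamma$ and $\ip{\hat a}z\ge\rho$
\item Find the polynomial $p$ of degree less than $r$ with $p(f(lz))=l\ip{\hat a}z$, $l=0,\dots,r-1$
\item Choose $x_1,\dots,x_d\in S$ with maximal $|\det(x_1,\dots,x_d)|$
\item Solve the linear system $\ip{\tilde a}{x_j}=p(f(x_j))$, $j=1,\dots,d$
\item Put $\hat a:=\tilde a/\|\tilde a\|_1$ and $\eta:=N^{r+1}\eta^r$
\end{enumerate}
\item \emph{Output:} $\hat a$
\end{itemize}
\smallskip
\end{minipage}}
\medskip

\begin{theo}\label{thm:upper}
Let $d\ge d_0(r)$, $0<h\le1/(r-1)$ and $(h/2)^{d/(100r)}\le\eps\le h/d$. Algorithm G uses at most
\[
(d+r-1)(\log_r\lambda+12)
\]
samples, all in $\Gamma$. With probability at least $1-2/d$, the vector \eqref{eq:a} is such that the output
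satisfies $\|a-\hat a\|_1\le\eps$ for every $g\in\G_r$.
\end{theo}

\begin{proof}
We first count the passes through the loop. After $j$ passes, $\eta=D^{-u_j}$, where $u_0=1/2$ and
\[
u_{j+1}=ru_j-(r+1)\min\{1,u_j/4\}.
\]
Thus $u_{j+1}\ge5u_j/4$, so $\eta$ decreases and $u_{10}\ge4$. Also $u_{j+1}-3\ge r(u_j-3)$, whence
$u_{10+m}\ge r^m$. There are therefore at most $\log_r\lambda+11$ passes. Each needs at most $d+r-1$ new
samples, and the initial step needs $d+1$.

It remains to prove that \eqref{eq:inv} holds throughout, since it implies $\|\hat a-a\|_1\le\eta$.
The differences \eqref{eq:A} satisfy $\|\tilde a-g'(0)a\|_\infty\le h\|a\|_\infty^2/2$.
By \eqref{eq:normalize}, the initial vector has $d\|\hat a-a\|_\infty\le C(\log d)^{3/2}/D\le D^{-1/2}$.

Assume \eqref{eq:inv} at the beginning of a pass. By \eqref{eq:slab}, the point $w_1(3\rho/2)$ is an admissible
choice of $z$. For any admissible choice, $\alpha:=\ip{\hat a}z/\ip az$ lies in $[1/2,2]$. Moreover,
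$|\ip ax|\le3\rho$ on $S$. On $[-1/4,1/4]$ we have $1/4\le g'\le1$. Hence $g$ has an inverse there, whose
derivative of order $r-1$ is Lipschitz with constant $C$. The polynomial $p$ interpolates $\alpha g^{-1}$ at
$r$ distinct points. These points, and all values $f(x)$ with $x\in S$, are within $3r\rho$ of $g(0)$.
The error formula for polynomial interpolation gives
\[
|p(f(x))-\alpha\ip ax|\le C\rho^r,\qquad x\in S.
\]

By Lemma \ref{lem:stable}, the points $x_1,\dots,x_d$ form a basis. By Cramer's rule and the maximality of the
determinant, every $x\in S$ has coefficients in $[-1,1]$ with respect to it. Thus $v=\tilde a-\alpha a$
satisfies $|\ip vx|\le Cd\rho^r$ on $S$. Lemma \ref{lem:stable} yields $\tilde a=(\alpha+\theta)a+w$ with
\[
|\theta|\le Cd\rho^{r-1}\le CN\eta\le\frac14,\qquad
d\|w\|_\infty\le\frac{Cd^2\rho^r}h\le C(N\eta)^r\le\frac18.
\]
By \eqref{eq:normalize} and $N\ge d^{1/8}$, the new vector satisfies
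\[
d\|\hat a-a\|_\infty\le C\sqrt{\log d}\,(N\eta)^r\le N^{r+1}\eta^r,
\]
which is \eqref{eq:inv} for the new value of $\eta$.
\end{proof}

\begin{remark}~
\begin{enumerate}
\item[(i)] We count only the samples spent on $a$. By the proof of \cite[Theorem 3.3]{KV}, the function
$\hat f(x)=f(\ip{\hat a}x\sgn\hat a)$ satisfies $\|f-\hat f\|_\infty\le2\|a-\hat a\|_1$. Making $\hat f$
explicit is a separate univariate problem, which needs further samples off the grid. We also do not count
arithmetic operations. The choices in steps 1 and 3 are made by exhaustive search.
\item[(ii)] Theorem \ref{thm:upper} cannot hold for every $a$. Let $m=2\lfloor1/h\rfloor+1$ and let $a$ be the
normalization of $(1,m,\dots,m)$. The numbers $\ip ax$, $x\in\Gamma$, are multiples of
$\sigma=ha_1\ge h^2/(3d)$, and each of them determines the first coordinate of $x$. Put $\beta=c\sigma^r$.
Adding smooth bumps of width $\sigma$ and height at most $\beta$ to the profile $3t/4$, we obtain $g\in\G_r$
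with $g(\ip ax)=\frac34\ip{a+\beta e_1}x$ on $\Gamma$. Two normalized ridge vectors at $\ell_1$-distance at
least $\beta$ thus produce the same data.
\end{enumerate}
\end{remark}

\section{Lower bounds}

We now construct one Gaussian instance which is hard for all algorithms and all accuracies. In this section
$0<h\le1$ is arbitrary.

\subsection{A random profile}

The inverse of the profile will be the identity with a small random step on every dyadic interval.
Fix $\chi\in C^\infty(\R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $J=\lceil D^2\rceil$
and let $\I$ be the family of closed dyadic intervals $I\subset[-2,2]$ with $2^{-J}\le|I|\le1$.
Let $\zeta_I$, $I\in\I$, be independent of each other and of $\gamma$, with the smooth density $\ph$ which is
proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$ and vanishes elsewhere. We define
\begin{equation}\label{eq:instance}
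\Psi(y):=y+D^{-3}\sum_{I\in\I}\zeta_I|I|^r\chi\Bigl(\frac{y-\min I}{|I|}\Bigr),\qquad
f(x):=\Psi^{-1}\bigl(\ip\gamma x/d\bigr).
\end{equation}
At each point, at most one interval of each length contributes to the derivatives of the sum. Hence the
derivatives of $\Psi(y)-y$ of orders $1,\dots,r$ are bounded by $CD^{-3}(J+1)\le C/D$. By integration, so is
$\Psi(y)-y$ itself. In particular, $\Psi$ is a diffeomorphism of $\R$ and
\begin{equation}\label{eq:bilip}
\frac{|\ip\gamma{x-x'}|}{2d}\le|f(x)-f(x')|.
\end{equation}

Put $\delta_*:=(h/5)^{3d}$ and note that $2^{-J}\le\delta_*/4$. We call a list of numbers \emph{regular} if they
lie in $[-1,1]$ and their mutual distances exceed $\delta_*$. Let $\Omega$ be the event that
$0.7d\le\|\gamma\|_1\le0.9d$ and the list of all values of $f$ on $\Gamma$ is regular.
The first condition already implies $|f|\le1$ on $\Gamma$. There are at most $(5/h)^d$ non-zero differences
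$u$ of grid points, and each has $\|u\|_2\ge h$, so that $\PP(|\ip\gamma u|\le2d\delta_*)\le2D\delta_*$.
Together with \eqref{eq:bilip}, this shows that
\[
\PP(\Omega)\ge1-1/d.
\]
On $\Omega$, the function $f$ has the profile $g(t)=\Psi^{-1}(t\|\gamma\|_1/d)$. It satisfies $1/2\le g'\le1$
and $|g^{(m)}|\le C/D$ for $2\le m\le r$, so it belongs to $\G_r$. Replacing the profile by $g(t)=t$ outside
$\Omega$, we obtain a Gaussian instance, which we call the \emph{hard instance}. Since the complement of
$\Omega$ will be counted in favor of the algorithm, we may work with \eqref{eq:instance} on the whole
probability space.

\subsection{Information contained in the samples}

Fix a deterministic algorithm which samples $f$ at $n\ge1$ distinct points $x_1,\dots,x_n$ and observes
$y_1,\dots,y_n$. For $0\le j\le n$ and $\delta>0$ put
\[
V_j(\delta):=\spn\{x_i-x_{i'}:\ i,i'\le j,\ |y_i-y_{i'}|\le\delta\}.
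\]
The following lemma shows that, up to factors polynomial in $n$ and $D$, the first $j$ samples leave an
uncertainty of $\delta^r$ in all directions orthogonal to $V_j(\delta)$. The reason is that each gap between
observed values contains a random step of its own, which can absorb a change of $\gamma$. As in the van Trees
inequality \cite{GL}, we measure the uncertainty by the logarithmic derivative of a density.

\begin{lemma}\label{lem:key}
Let $0\le j\le n$, $0<\delta\le1$ and $\tau>0$. If $u\in\R^d$ is a Borel function of $y_1,\dots,y_j$, then
\[
\PP\Bigl(y_1,\dots,y_j\text{ is regular and }\ |\ip\gamma u|<\tau\delta^r\dist(u,V_j(\delta))\Bigr)\le\tau nD^8.
\]
\end{lemma}

\begin{proof}
For $j=0$ the vector $u$ is fixed and the probability is at most $\tau$. Let $j\ge1$.

A regular list $y\in\R^j$ has $j-1$ gaps between neighboring values. In the $m$-th gap from the left, choose
the longest interval $I_m\in\I$ contained in it, taking the leftmost one in case of a tie. Its length is at
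least a quarter of the length of the gap. Put also $I_0=[-2,-1]$. We split the regular lists into finitely many
Borel sets $Y$, on each of which the following are constant: the points $x_1,\dots,x_j$ which the algorithm
chooses when it receives the answers $y$, the order of the values, and the intervals $I_m$.

Fix one such $Y$ and relabel the points so that $y_1<\dots<y_j$. Let $\zeta'$ collect the coefficients other
than $\zeta_{I_0},\dots,\zeta_{I_{j-1}}$, and let $\Psi_0$ be $\Psi$ with these $j$ coefficients set to zero.
It depends only on $\zeta'$ and is again a diffeomorphism of $\R$. For $y\in Y$, the algorithm observes the
list $y$ if and only if $f(x_i)=y_i$ for all $i\le j$, that is,
\[
\Psi_0(y_i)+D^{-3}\sum_{m=0}^{i-1}\zeta_{I_m}|I_m|^r=\ip\gamma{x_i}/d,\qquad i=1,\dots,j.
\]
This triangular system is equivalent to $\zeta_{I_m}=Z_m$ for $0\le m<j$, where
\begin{align*}
Z_0&:=D^3\bigl(\ip\gamma{x_1}/d-\Psi_0(y_1)\bigr),\\
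Z_m&:=D^3|I_m|^{-r}\bigl(\ip\gamma{x_{m+1}-x_m}/d-\Psi_0(y_{m+1})+\Psi_0(y_m)\bigr),\qquad1\le m<j.
\end{align*}
For fixed $\gamma$ and $\zeta'$, these formulas define a diffeomorphism $y\mapsto(Z_0,\dots,Z_{j-1})$ of
$\R^j$. The absolute value of its Jacobian is $D^{3j}\prod_m|I_m|^{-r}\prod_i\Psi_0'(y_i)$, which does not
depend on $\gamma$. Therefore, on $\{y\in Y\}$, the joint density of $(\gamma,\zeta',y)$ has the form
$A(\zeta',y)\,p_{\zeta',y}(\gamma)$, where
\[
p(\gamma)=p_{\zeta',y}(\gamma):=e^{-\|\gamma\|_2^2/2}\prod_{m=0}^{j-1}\ph(Z_m).
\]

Fix $\zeta'$ and $y\in Y$, and let $B$ be the set of all $\gamma$ with
$|\ip\gamma u|<\tau\delta^r\dist(u,V_j(\delta))$. If $u\in V_j(\delta)$, it is empty. Otherwise, let $v$ be the
unit vector orthogonal to $V_j(\delta)$ with $\ip uv=\dist(u,V_j(\delta))$. Every line parallel to $v$ meets
$B$ in an interval of length $2\tau\delta^r$. On such a line, $p$ is smooth and vanishes at infinity, so its
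maximum is at most half the integral of $|\partial_vp|$. Hence
\begin{equation}\label{eq:line}
\int_Bp\,d\gamma\le\tau\delta^r\int_{\R^d}|\partial_vp|\,d\gamma.
\end{equation}
If $m\ge1$ and the $m$-th gap has length at most $\delta$, then $x_{m+1}-x_m\in V_j(\delta)$ and
$\partial_vZ_m=0$. In all other cases $|I_m|\ge\delta/4$, and $|\partial_vZ_m|\le D^3(4/\delta)^r$, because the
cube has diameter $2\sqrt d\le d$. Where $p$ vanishes, so does $\partial_vp$. Elsewhere,
\[
|\partial_vp|\le\Bigl(\|\gamma\|_2+jD^3(4/\delta)^r\max_m\frac{|\ph'(Z_m)|}{\ph(Z_m)}\Bigr)\,p.
\]
We insert this into \eqref{eq:line}, multiply by $A$, integrate over $\zeta'$ and $y\in Y$, and sum over the
sets $Y$. The probability in the lemma is then at most
\[
\tau\bigl(\E\|\gamma\|_2+4^rnD^3\,\E M\bigr),\qquad M:=\max_{I\in\I}\frac{|\ph'(\zeta_I)|}{\ph(\zeta_I)}.
\]
Finally, $T_I=1/(1-\zeta_I^2)$ satisfies $\PP(T_I>t)\le Ce^{-t}$, and $M\le2\max_IT_I^2$. As $\I$ has at most
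$2^{J+3}$ elements, $\E M\le CJ^2\le CD^4$. The bound is thus at most $C\tau nD^7\le\tau nD^8$.
\end{proof}

It follows that an accurate output requires close pairs of samples in all directions but one.

\begin{lemma}\label{lem:output}
For $0<\delta\le1$ and $\eps>0$,
\[
\PP\bigl(\Omega\text{ holds},\ \dim V_n(\delta)\le d-2\text{ and }\|a-\hat a\|_1\le\eps\bigr)
\le nD^9\eps\,\delta^{-r}.
\]
\end{lemma}

\begin{proof}
If $\dim V_n(\delta)\le d-2$, let $u$ be a unit vector orthogonal to both $V_n(\delta)$ and $\hat a$, chosen by
the Gram--Schmidt process. Otherwise put $u=0$. On the event in question, $\dist(u,V_n(\delta))=1$ and
$|\ip\gamma u|=\|\gamma\|_1|\ip{a-\hat a}u|<d\eps$. Apply Lemma \ref{lem:key} with $j=n$ and
$\tau=d\eps\delta^{-r}$.
\end{proof}

\subsection{The number of samples}

We now combine the two lemmas with the fact that the Gram determinant of linearly independent integer vectors
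is at least one.

\begin{theo}\label{thm:lower}
Let $d\ge d_0(r)$, $0<h\le1$ and $0<\eps\le h/d$. Consider any adaptive randomized algorithm which uses $n$
samples in $\Gamma$. If
\[
n<(d-1)(\log_r\lambda-11)\qquad\text{or}\qquad\eps\le(h/5)^{4rd},
\]
then its output on the hard instance satisfies $\PP(\|a-\hat a\|_1\le\eps)\le3/d$.
\end{theo}

\begin{proof}
The hard instance does not depend on the algorithm. After conditioning on the seed, we may therefore assume that
the algorithm is deterministic. We may also assume that it takes at least one sample and never repeats a point.

Let first $\eps\le(h/5)^{4rd}$. We have $n\le\#\Gamma\le(5/h)^d$, and $V_n(\delta_*)=\{0\}$ on $\Omega$.
By Lemma \ref{lem:output}, the probability of success is at most $1/d+D^9(h/5)^{(r-1)d}\le2/d$.

From now on, let $\eps>(h/5)^{4rd}$ and $n<(d-1)(\log_r\lambda-11)$. Then $\lambda\le4rd$ and $n\le d^2$.
We put $P:=D^{20}$ and define the scales
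\[
\delta_1:=1,\qquad\delta_{k+1}:=\delta_k^rP^{-k^2-1}.
\]
Writing $\delta_k=P^{-t_k}$, we have $t_k/r^k\le\sum_{l\ge1}(l^2+1)2^{-l-1}<4$. Let $K$ be the largest integer
with $80r^{K+1}\le\lambda$. Then
\[
2\le\log_r\lambda-9\le K\le d\qquad\text{and}\qquad\eps=D^{-\lambda}\le\delta_{K+1}\le\delta_K^r/P.
\]

For $i<j$, the vector $x_j-x_i$ is a function of $y_1,\dots,y_{j-1}$. We apply Lemma \ref{lem:key} to it with
$\delta=\delta_k$ and $\tau=D^{-16}$. There are at most $d^5$ triples $(i,j,k)$, and each contributes a
probability of at most $D^{-6}$. By \eqref{eq:bilip}, on $\Omega$ and outside an event of probability $1/d$,
\begin{equation}\label{eq:near}
\dist\Bigl(\frac{x_j-x_i}h,V_{j-1}(\delta_k)\Bigr)\le\frac{P\,|y_j-y_i|}{\delta_k^r}
\qquad\text{for all }i<j\le n,\ k\le K.
\end{equation}
By Lemma \ref{lem:output} with $\delta=\delta_K$, outside a further event of probability $nD^9/P\le1/d$,
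success on $\Omega$ implies
\begin{equation}\label{eq:dim}
\dim V_n(\delta_k)\ge d-1\qquad\text{for all }k\le K.
\end{equation}
It remains to show that \eqref{eq:near} and \eqref{eq:dim} cannot hold together.

Assume that they do. For $j\ge2$, let $\Delta_j:=\min_{i<j}|y_j-y_i|$. We claim that, for each $k\le K$,
\begin{equation}\label{eq:claim}
\#\{j:P\delta_{k+1}<\Delta_j\le P\delta_k\}\ge(d-1)(1-k^{-2}).
\end{equation}
Join two indices $i,i'\le n$ if $|y_i-y_{i'}|\le\delta_k$, and write $i\sim i'$ if they are in the same
connected component of the resulting graph. Put
\[
U_j:=\spn\{x_i-x_{i'}:\ i,i'\le j,\ i\sim i'\}\supset V_j(\delta_k).
\]
The vectors $x_j-x_i$ with $i<j$ and $i\sim j$ are all equal modulo $U_{j-1}$. Thus the dimension grows by at
most one at each step. Let $T$ be the set of those $j$ at which it grows. By \eqref{eq:dim}, $\#T\ge d-1$.

For $j\in T$, choose $i(j)<j$ with $i(j)\sim j$ and with $|y_j-y_{i(j)}|$ minimal. In particular,
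$\Delta_j\le n\delta_k\le P\delta_k$. The vectors $u_j=(x_j-x_{i(j)})/h$, $j\in T$, are linearly independent
elements of $\Z^d$, and those preceding $u_j$ span $U_{j-1}$. Their Gram determinant is a positive integer, so
\begin{equation}\label{eq:gram}
\prod_{j\in T}\dist(u_j,U_{j-1})\ge1.
\end{equation}
Every factor is at most $2\sqrt d/h\le P$. Suppose that $j\in T$ and
$\Delta_j\le P\delta_{k+1}=\delta_k^rP^{-k^2}$. Then $\Delta_j\le\delta_k$, so the nearest earlier value belongs
to the component of $j$, and $|y_j-y_{i(j)}|=\Delta_j$. By \eqref{eq:near}, the corresponding factor is at most
$P^{1-k^2}$. If there are $b$ such indices, \eqref{eq:gram} gives $P^{\#T-bk^2}\ge1$, that is,
$b\le k^{-2}\#T$. This proves \eqref{eq:claim}.

The sets in \eqref{eq:claim} are disjoint for different $k$. Consequently,
\[
n\ge(d-1)\sum_{k=1}^K(1-k^{-2})\ge(d-1)(K-2)\ge(d-1)(\log_r\lambda-11),
\]
which is a contradiction.
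\end{proof}

\begin{cor}\label{cor:main}
Let $d\ge d_0(r)$, $0<h\le1/(r-1)$ and $(h/2)^{d/(100r)}\le\eps\le h/d$. Then
\[
|n_r(\eps,d,h)-d\log_r\lambda|\le13d.
\]
\end{cor}

\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:lower},
\[
(d-1)(\log_r\lambda-11)\le n_r(\eps,d,h)\le(d+r-1)(\log_r\lambda+12).
\]
In the given range $1\le\lambda\le d$, so that $(r-1)(\log_r\lambda+12)\le d$.
\end{proof}

\begin{remark}~
\begin{enumerate}
\item[(i)] Algorithm G is also nearly optimal in its use of adaptivity. It takes its samples in at most
$\log_r\lambda+12$ batches, each depending only on the preceding ones. Suppose that an algorithm takes $n$
distinct samples in $R$ batches of prescribed sizes. Put $Q=(nD)^{13}$, $\sigma_0=1$ and
$\sigma_{k+1}=\sigma_k^r/Q$. If all distances between the $j$ values in the first $k$ batches exceed $\sigma_k$,
then $V_j(\sigma_k)=\{0\}$. By \eqref{eq:bilip} and Lemma \ref{lem:key} with $\tau=3D/Q$, the probability that
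this and $\Omega$ hold, while a given pair completed in the next batch has values within $\sigma_{k+1}$, is at
most $3nD^9/Q$. Summing over all pairs and applying Lemma \ref{lem:output} with $\delta=\sigma_R$, we find that
\[
\|a-\hat a\|_1>\sigma_{R+1}\ge(nD)^{-13r^{R+1}}
\]
with probability at least $1-3/d$. Thus $\log_r\lambda-O(1)$ batches are necessary whenever $n$ is bounded by a
fixed power of $D$.
\item[(ii)] The constants, including $d_0(r)$, have not been optimized. For
$(h/5)^{4rd}<\eps<(h/2)^{d/(100r)}$ we have proved only the lower bound.
\end{enumerate}
\end{remark}

\end{document}
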